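# A SHORT PROOF OF CHANG'S MAXIMUM PRINCIPLE IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

Chang [1, Theorems 2 and 3] extended the maximum principle of Pontryagin [2] to problems with several merit criteria, an operatively convex class of controls, and bounded state variables. A short proof of his principle is given here, for bounded measurable controls and under smoothness assumptions which make his first variations meaningful. Two clauses of the printed statements are false and are replaced by the usual ones: (1) the weights of the criteria may all vanish, and only the full set of multipliers is nonzero; (2) the multiplier of the state constraint may contain impulses. Examples at the end show that both changes are forced.

The method is to attach to each mixture of variations the vector by which the varied path misses being an improvement. This vector is never zero, so it can be normalized. One application of Brouwer's theorem selects a mixture for which the normalized miss is itself an approximate multiplier, and compactness gives an exact one. No separation theorem, implicit function or open mapping theorem, or multiplier rule is used. The system is linearized along the given path only.

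Earlier proofs have more stages. Chang takes a boundary point lemma from [2, pp. 86–106], separates two convex sets, and quotes a multiplier rule for the state constraint. Halkin [3] and Michel [4] (see also [5]) use Brouwer's theorem to meet the equality constraints and obtain multipliers by a separate convexity argument. The simple proofs of Korytowski [6] and of Dmitruk and Osmolovskii [7], which have no state constraint, establish smoothness in the needle widths, extend the endpoint map to negative widths, and invoke the finite-dimensional multiplier rule. The proofs in [8] and [9] admit state constraints but are written for pointwise restrictions on the control.

The ingredients below are known, and only their combination appears to be new. Constraint violations serve as multipliers in McShane's penalty method [10] and, with a shifted cost, in proofs by Ekeland's principle such as [8]. Lemma 1 is the equilibrium lemma of Gale, Nikaidô and Debreu (see [11]). Measures as multipliers and the finite intersection argument are due to Dubovitskii and Milyutin [12] (see also [7]). The interleaving in Theorem 3 is the familiar chattering device.

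## Variations and their mixtures.

Controls are bounded measurable functions on $T=[t_1,t_2]$. A *variation* of a control $\hat u$ is given by a function $\xi$ and a finite list of *pulses*. The $i$th pulse has an instant $\tau_i\in[t_1,t_2)$, a width $\Delta_i\ge0$ and a height $a_i$. Both $\xi$ and $a_i$ are bounded measurable functions of $t$. For small $\epsilon>0$ the pulse occupies a half-open interval $T_i$ of length $\epsilon\Delta_i$. The pulses with a common instant $\tau$ form a *train*, laid end to end from $\tau$ onward. One sets

$$\delta u=a_i\ \text{ on }T_i,\qquad \delta u=\epsilon\xi\ \text{ elsewhere}.\tag{1}$$

Multiplying a variation by a nonnegative number multiplies $\xi$ and the widths. The operative sum $\oplus$ joins trains with a common instant end to end and then adds. On a pulse, the terms $\epsilon\xi$ of the other summands may be kept or dropped. Either convention may be used, since the value there is $a_i+O(\epsilon)$ in both.

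Let $C$ be a class of controls containing $\hat u$. Let $V$ be the set of variations for which $\hat u+\delta u\in C$ when $\epsilon$ is small. Write $\Sigma$ for the simplex $\alpha_j\ge0$, $\alpha_1+\cdots+\alpha_k=1$. *Operative convexity* of $C$, applied $k-1$ times, says that for $\delta u_1,\dots,\delta u_k\in V$ and small $\epsilon$,

$$u_\alpha\equiv\hat u+(\alpha_1\delta u_1\oplus\cdots\oplus\alpha_k\delta u_k)\in C\quad\text{for all }\alpha\in\Sigma.\tag{2}$$

Nothing else about $C$ is used, so $V$ may be any nonempty family of variations satisfying (2).

## The problem.

The state $x\in R^n$ and the merit vector $y\in R^N$ obey

$$\dot x=f(x,u,t),\qquad \dot y=g(x,u,t),\qquad y(t_1)=0.$$

With $z=(x,y)$ and $h=(f,g)$ this reads $\dot z=h(x,u,t)$. The functions $h$ and $\partial h/\partial x$ are measurable in $t$. On bounded sets they are bounded, and continuous in $(x,u)$ uniformly in $t$.

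A control in $C$ is *allowed* if its path stays in a region $X$ and joins two prescribed points $x(t_1)$, $x(t_2)$. An allowed control is *noninferior* if no allowed control lowers one component of $y(t_2)$ without raising another. Throughout, $\hat u$ is noninferior and $\hat z=(\hat x,\hat y)$ is its path. The time $t_2$ is fixed. This loses nothing, because a control noninferior for free $t_2$ remains so when $t_2$ is held at its value.

As is implicit in [1, (9)], only variations whose first order effect exists are considered. For a pulse this means that the limit

$$b_i=\lim_{s\downarrow0}\frac1s\int_{\tau_i}^{\tau_i+s}[h(\hat x,\hat u+a_i,t)-h(\hat x,\hat u,t)]\,dt\tag{3}$$

exists. It does at almost every instant, and at every instant if the integrand is piecewise continuous. If variations with $\xi\ne0$ occur, the derivative $h_u$ is assumed to exist along $(\hat x,\hat u)$, with $|h(\hat x,\hat u+w,t)-h(\hat x,\hat u,t)|\le\text{const}\cdot|w|$ for $|w|\le1$.

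## First variations of the path.

Let $B(t)$ be $\partial h/\partial z$ along $(\hat x,\hat u)$, and let $A(t,s)$ be its transition matrix. Thus $A(t,t)=1$ and $\partial A(t,s)/\partial s=-A(t,s)B(s)$. The *first variation* produced by (1) is

$$\Delta z(t)=\int_{t_1}^tA(t,s)h_u\xi\,ds+\sum_{\tau_i<t}\Delta_iA(t,\tau_i)b_i.\tag{4}$$

It is piecewise continuous and continuous from the left. For the mixture (2) it equals $\Delta z_\alpha\equiv\sum_j\alpha_j\Delta z_j$.

THEOREM 1. *For small $\epsilon$ the path $z_\alpha$ of $u_\alpha$, starting at $\hat z(t_1)$, depends continuously on $\alpha$. As $\epsilon\to0$, uniformly in $\alpha\in\Sigma$ and $t\in T$,*

$$\frac{z_\alpha(t)-\hat z(t)}{\epsilon}=\int_{t_1}^tA(t,s)h_u\xi\,ds+\sum_i\theta_i(t)\Delta_iA(t,\tau_i)b_i+o(1).\tag{5}$$

*Here $\xi$ and the pulses are those of the mixture, and $\theta_i(t)$ is the fraction of $T_i$ which precedes $t$. In particular, at $t=t_2$ the right side is $\Delta z_\alpha(t_2)+o(1)$.*

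*Proof.* After cutting $h$ off outside a neighborhood of the path $\hat x$, one may suppose $h$ and $\partial h/\partial x$ bounded for the control values that occur. The estimate $z_\alpha-\hat z=O(\epsilon)$ below shows that the cutoff is never reached.

If $\beta\to\alpha$, then $u_\beta(t)\to u_\alpha(t)$ for all but finitely many $t$. Gronwall's inequality bounds $|z_\beta-z_\alpha|$ by a constant times $\int_T|h(x_\alpha,u_\beta,t)-h(x_\alpha,u_\alpha,t)|\,dt$. This tends to zero by dominated convergence.

Put $r=h(\hat x,u_\alpha,t)-h(\hat x,\hat u,t)$. Then

$$\frac d{dt}(z_\alpha-\hat z)=B_\alpha(z_\alpha-\hat z)+r,$$

where $B_\alpha(t)$ is the mean of $\partial h/\partial z$, at the control value $u_\alpha(t)$, over the segment from $\hat z(t)$ to $z_\alpha(t)$. Since $\int_T|r|\,dt=O(\epsilon)$, Gronwall's inequality gives $z_\alpha-\hat z=O(\epsilon)$. Hence $B_\alpha\to B$ boundedly almost everywhere as $\epsilon\to0$, however $\alpha$ varies. Therefore, uniformly,

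$$z_\alpha(t)-\hat z(t)=\int_{t_1}^tA(t,s)r(s)\,ds+o(\epsilon).$$

Off the pulses, $r/\epsilon-h_u\xi\to0$ boundedly, which gives the integral in (5). On $T_i$ one has $A(t,s)=A(t,\tau_i)+O(\epsilon)$ and $u_\alpha=\hat u+a_i+O(\epsilon)$. By (3), the integral of $r$ over the part of $T_i$ preceding $t$ is $\epsilon\theta_i(t)\Delta_ib_i+o(\epsilon)$. This gives the sum. ∎

## The maximum principle.

For row vectors $\psi(t)\in R^n$ and $c\in R^N$, put $\Psi=(\psi,-c)$ and $H=\Psi h=\psi f-cg$. Derivatives of $H$ are taken along $(\hat x,\hat u)$. Chang's maximum condition is

$$\partial_u\int_TH\,dt\equiv\int_T\Psi h_u\xi\,dt+\sum_i\Delta_i\Psi(\tau_i)b_i\le0\quad\text{for every }\delta u\in V.\tag{6}$$

When $C$ is defined by $u(t)\in U$, let $V$ consist of the variations with $\xi=0$ and heights $v-\hat u$, $v\in U$. Then (6) is Pontryagin's condition.

THEOREM 2. *Let $X=R^n$ and let $\hat u$ be noninferior. Then there are an absolutely continuous $\psi$ and a constant $c\ge0$, with $(\psi(t_2),c)\ne0$, which satisfy* (6) *and*

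$$\dot\psi=-\partial H/\partial x.\tag{7}$$

*Moreover $c\ne0$, unless all the vectors $\Delta x(t_2)$ lie in a closed half-space bounded by a hyperplane through the origin.*

Two lemmas are needed. The first uses Brouwer's theorem, that a continuous map of $\Sigma$ into itself has a fixed point. Write $a^+=\max(a,0)$.

LEMMA 1. *Let $D_1,\dots,D_k$ be continuous functions on $\Sigma$ with $\sum_j\alpha_jD_j(\alpha)\le\gamma$ for all $\alpha$. Then for some $\alpha$, $D_j(\alpha)\le\gamma$ for every $j$.*

*Proof.* Otherwise the functions $(D_j-\gamma)^+/\sum_i(D_i-\gamma)^+$ define a continuous map of $\Sigma$ into itself. At a fixed point, $D_j>\gamma$ whenever $\alpha_j>0$. Hence $\sum_j\alpha_jD_j>\gamma$, a contradiction. ∎

Fix $\delta u_1,\dots,\delta u_k\in V$ and $\gamma>0$. Let $e$ be the vector $(z_\alpha(t_2)-\hat z(t_2))/\epsilon$ with $\epsilon$ added to each of its last $N$ components. The *miss* of $u_\alpha$ is the row vector

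$$l_\alpha=-(e_1,\dots,e_n,\ e_{n+1}^+,\dots,e_{n+N}^+).\tag{8}$$

LEMMA 2. *For small $\epsilon$, the miss is continuous in $\alpha$, is nonzero whenever $x_\alpha$ stays in $X$, and satisfies*

$$l_\alpha\Delta z_\alpha(t_2)\le\gamma|l_\alpha|\quad\text{for all }\alpha\in\Sigma.\tag{9}$$

*Proof.* Continuity follows from Theorem 1. If $l_\alpha=0$, then $x_\alpha(t_2)=\hat x(t_2)$ and every criterion is lowered by at least $\epsilon^2$. Since $u_\alpha\in C$ and $\hat u$ is noninferior, $x_\alpha$ must then leave $X$. Finally, $l_\alpha e=-|l_\alpha|^2\le0$, while $|\Delta z_\alpha(t_2)-e|\le\gamma$ for small $\epsilon$ by Theorem 1. ∎

*Proof of Theorem 2.* Let $\Lambda$ be the compact set of unit row vectors whose last $N$ components are nonpositive. By Lemma 2, $l_\alpha/|l_\alpha|\in\Lambda$, and the functions

$$D_j(\alpha)=l_\alpha\Delta z_j(t_2)/|l_\alpha|$$

satisfy the hypothesis of Lemma 1. So some $l\in\Lambda$ has $l\Delta z_j(t_2)\le\gamma$ for $j=1,\dots,k$.

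Thus the closed sets $\{l\in\Lambda:l\Delta z(t_2)\le\gamma\}$, for $\delta u\in V$ and $\gamma>0$, have the finite intersection property. Take $l$ in all of them and put $\Psi(t)=lA(t_2,t)$. By (4), the expression in (6) equals $l\Delta z(t_2)$, which is nonpositive. Also $\dot\Psi=-\Psi B$. The last $N$ columns of $B$ vanish, so $c$ is a nonnegative constant and (7) holds. If $c=0$, then $\psi(t_2)\ne0$ and $\psi(t_2)\Delta x(t_2)\le0$ for every variation. ∎

Now let $X=\{x:\varphi(x)\le0\}$, where $\varphi$ is continuously differentiable and $\nabla\varphi\ne0$ wherever $\varphi=0$. Put $\eta(t)=\nabla\varphi(\hat x(t))$, extended by $N$ zeros when it acts on $z$, and

$$\Gamma=\{t:\varphi(\hat x(t))=0\},\qquad\Gamma_\gamma=\{t:\varphi(\hat x(t))>-\gamma\}.$$

A nonnegative nondecreasing function $m$ on $T$ is *carried by* a set $E$ if it is constant on every interval disjoint from $E$, and $m(t_1)=0$ when $t_1\notin E$. Integrals against $dm$ are Riemann–Stieltjes integrals. No one-sided continuity is imposed on $m$.

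THEOREM 3. *Let $X$ be as above and let $\hat u$ be noninferior. Then there are a function $\psi$ of bounded variation, a constant $c\ge0$, and a nonnegative nondecreasing $m$ carried by $\Gamma$, with $(\psi(t_2),c,m(t_2))\ne0$, which satisfy* (6) *and*

$$\psi(t)=\psi(t_2)+\int_t^{t_2}\frac{\partial H}{\partial x}\,ds-\int_t^{t_2}\eta\,dm\quad\text{for every }t\in T.\tag{10}$$

Where $m$ has a density $\zeta$, this is Chang's equation $\dot\psi=-\partial H/\partial x+\zeta\eta$, with $\zeta\ge0$ on the boundary and $\zeta=0$ in the interior. Condition (6) includes pulses placed at jumps of $\psi$.

*Proof.* The preceding argument is repeated with one more component in the miss.

(a) *Multipliers.* Let $\Lambda$ now consist of the pairs $\lambda=(l,m)$ in which the last $N$ components of $l$ are nonpositive, $m$ is nonnegative and nondecreasing, and $|l|+m(t_2)=1$. With the topology of pointwise convergence, $\Lambda$ is compact by Tychonoff's theorem. Put

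$$\Psi(t)=lA(t_2,t)-\int_t^{t_2}\eta(s)A(s,t)\,dm(s).\tag{11}$$

Factoring out $A(t_1,t)$ on the right and integrating by parts gives $d\Psi=-\Psi B\,dt+\eta\,dm$. Hence $c$ is a nonnegative constant and (10) holds.

Let $D(\lambda,\delta u)$ be the expression in (6) formed with (11). After a change in the order of integration, it is a linear function of $l$ plus finitely many integrals of fixed continuous functions against $dm$. Such integrals are uniform limits on $\Lambda$ of their Riemann sums, so $D$ is continuous in $\lambda$. When $dm=\zeta\,dt$, the same change of order gives

$$D(\lambda,\delta u)=l\Delta z(t_2)-\int_T\zeta\,\eta\Delta z\,dt.\tag{12}$$

It suffices to find, for given $\delta u_1,\dots,\delta u_k\in V$ and $\gamma>0$, a $\lambda\in\Lambda$ with $m$ carried by $\Gamma_\gamma$ and $D(\lambda,\delta u_j)\le\gamma$ for all $j$. Indeed, these conditions are closed, so by compactness one $\lambda$ satisfies them for all variations and all $\gamma$. Its $m$ is carried by $\Gamma$, because a compact interval disjoint from $\Gamma$ is disjoint from some $\Gamma_\gamma$.

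(b) *The miss along the path.* In forming $u_\alpha$, repeat the list $\delta u_1,\dots,\delta u_k$ a total of $p$ times, with weights $\alpha_j/p$. This is again a mixture (2), and $\Delta z_\alpha$ is unchanged. The train at $\tau$ now consists of $p$ equal rounds, each contributing $1/p$ of the jump of $\Delta z_\alpha$ at $\tau$.

Given $t$, let $s=\tau$ if $t$ lies in the train at $\tau$, and let $s=t$ otherwise. By (5), the vector $(z_\alpha(t)-\hat z(t))/\epsilon$ lies within $K/p+o(1)$ of the segment joining $\Delta z_\alpha(s)$ to $\Delta z_\alpha(s+)$. Here $K$ is the largest of the sums $\sum_i\Delta_i|b_i|$ for the $k$ given variations, and at $s=t_2$ the segment is a point. Fix $p$ so that $K\max|\eta|/p<\gamma$, and define

$$\zeta_\alpha=\begin{cases}(\eta\Delta z_\alpha+\gamma)^+&\text{on }\Gamma_\gamma,\\0&\text{elsewhere},\end{cases}\qquad m_\alpha(t)=\zeta_\alpha(t_1)+\int_{t_1}^t\zeta_\alpha\,dt'.\tag{13}$$

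The function $m_\alpha$ is carried by $\Gamma_\gamma$ and is continuous in $\alpha$.

For small $\epsilon$, if $m_\alpha(t_2)=0$ then $x_\alpha$ stays in $X$. To see this, write

$$\varphi(x_\alpha(t))=\varphi(\hat x(t))+\eta(s)(z_\alpha(t)-\hat z(t))+o(\epsilon).$$

If $s\notin\Gamma_\gamma$, the right side is at most $-\gamma+o(1)<0$. Suppose $s\in\Gamma_\gamma$. Since $\Gamma_\gamma$ is open in $T$ and $\zeta_\alpha$ vanishes at $t_1$ and almost everywhere, both $\eta(s)\Delta z_\alpha(s)$ and $\eta(s)\Delta z_\alpha(s+)$ are at most $-\gamma$. The right side is then at most $\epsilon(-\gamma+K\max|\eta|/p+o(1))<0$. Both estimates are uniform in $t$ and $\alpha$.

(c) *The fixed point.* Fix a small $\epsilon$. By (b) and Lemma 2, the number $\rho_\alpha=|l_\alpha|+m_\alpha(t_2)$ is never zero. So $\lambda_\alpha=(l_\alpha,m_\alpha)/\rho_\alpha$ maps $\Sigma$ continuously into $\Lambda$. By (13), $-\zeta_\alpha\eta\Delta z_\alpha\le\gamma\zeta_\alpha$. Together with (9) and (12), this gives

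$$\sum_j\alpha_jD(\lambda_\alpha,\delta u_j)=\frac1{\rho_\alpha}\Big[l_\alpha\Delta z_\alpha(t_2)-\int_T\zeta_\alpha\,\eta\Delta z_\alpha\,dt\Big]\le\gamma.$$

Lemma 1 now supplies the $\lambda$ required in (a). ∎

If both endpoints are interior to $X$, then $(\psi,c)$ does not vanish almost everywhere. For $m$ is zero near $t_1$ and constant near $t_2$, so (10) would otherwise give $\psi(t_2)=0$ and $\eta\,dm=0$, whence $m=0$.

Chang also mentions pulses of negative width, which move a switching instant of $\hat u$ backward. The proofs cover these at any switching instant where $h$ is continuous in $t$ and $V$ has no other pulses. The displacements add algebraically to a single pulse on one side of the instant, and both (5) and the segment property in (b) remain true.

The transversality condition, which [1] states without proof, is obtained in the same way.

THEOREM 4. *Let $\hat u$, $\hat x$ be noninferior when each endpoint $x(t_i)$ is free in a set $\{F_i=0,\ G_i\le0\}$, where $F_i$ and $G_i$ are continuously differentiable vector functions. Then* (6) *and* (10) *hold with $c\ge0$, with $m$ carried by $\Gamma$, and with*

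$$\psi(t_1)-m(t_1)\eta(t_1)=\mu_1\nabla F_1+\nu_1\nabla G_1,\qquad\psi(t_2)=\mu_2\nabla F_2-\nu_2\nabla G_2.\tag{14}$$

*Here $\nu_i\ge0$, $\nu_iG_i(\hat x(t_i))=0$, and $(\mu_1,\mu_2,\nu_1,\nu_2,c,m(t_2))\ne0$.*

*Proof.* Let a variation also move the initial state by $\epsilon d$, with $d\in R^n$ arbitrary. This adds $A(t,t_1)(d,0)$ to (4) and (5). Let $P(x(t_1),z(t_2))$ list the $F_i$, the active components of the $G_i$, and $y(t_2)$. Form the miss $w_\alpha$ as in (8) with $P$ in place of $z(t_2)$, treating the $F_i$ like $x$ and the $G_i$ like $y$. Lemma 2 holds with $w_\alpha\Delta P_\alpha\le\gamma|w_\alpha|$ in place of (9).

In the proof of Theorem 3, use normalized pairs $(w,m)$, put $l=w\,\partial P/\partial z(t_2)$ in (11), and add to $D$ the term

$$[\psi(t_1)-m(t_1)\eta(t_1)+w\,\partial P/\partial x(t_1)]\,d.$$

Then (12) becomes $D=w\Delta P-m(t_1)\eta(t_1)\Delta z(t_1)-\int_T\zeta\eta\Delta z\,dt$. Steps (b) and (c) apply as before, and give a pair with $D\le0$ for all $\delta u$ and $d$. Since $d$ is arbitrary, the bracket vanishes, and (6) follows. The vanishing bracket and the equation $\Psi(t_2)=l$ give (14), the components of $w$ belonging to $F_1,G_1,F_2,G_2,y$ being $-\mu_1,-\nu_1,\mu_2,-\nu_2,-c$. ∎

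## Examples.

The first three examples concern the form of the theorems. The fourth concerns the tool used to prove them.

1. *The weights may all vanish*, contrary to the clause following [1, (15)]. On $[0,1]$ let $\dot x=u^2$, $g=u$ and $x(0)=x(1)=0$, with no restriction on $u$. Only $\hat u=0$ is allowed. With $\xi=-1$, condition (6) reads $c\le0$.

2. *The function $m$ may have to jump.* On $[-1,1]$ let $C$ be the constant controls $(u_1,u_2)$. Take $\dot x=-2tu_1+u_2$, $g=-u_1$, $x(\pm1)=0$ and $X=\{x\le1\}$. The best path is $1-t^2$, so $\Gamma=\{0\}$. A continuous $m$ would be zero and $\psi$ would be constant. Then (6) would force $\psi=c=0$.

3. *With an endpoint on the boundary of $X$ the principle may degenerate*, as it does for pointwise control constraints [13]. On $[0,1]$, again with constant controls, take $\dot x=(1-2t)u_1+2t(u_2-1)$, $g=-u_1$, $x(0)=0$, $x(1)=-1$ and $X=\{x\le0\}$. The best control is $0$, and $\Gamma=\{0\}$. Conditions (6) and (10) force $c=0$ and $\psi=0$ on $(0,1]$.

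4. *At this generality Theorem 2 implies Brouwer's theorem.* Suppose $R$ were a continuous retraction of the unit ball of $R^n$ onto its boundary. For $u=(v,\sigma)\in R^n\times R$, put $f(u)=\sigma^2R(v/\sigma^2)$ if $|v|<\sigma^2$, and $f(u)=v$ otherwise. Then $f$ is continuous, vanishes only at $u=0$, and satisfies $|f(u)-v|\le2\sigma^2$. Take constant controls on $[0,1]$, with $g=\sigma$ and $x(0)=x(1)=0$. Only $\hat u=0$ is allowed, and (6) reads $\psi v-c\sigma\le0$ for all $(v,\sigma)$. So $\psi=0$ and $c=0$, contradicting Theorem 2. Hence no such retraction exists, which is an equivalent form of Brouwer's theorem.

## REFERENCES

[1] S. S. L. CHANG, *General theory of optimal processes*, J. SIAM Control, 4 (1966), no. 1.

[2] L. S. PONTRYAGIN, V. G. BOLTYANSKII, R. V. GAMKRELIDZE AND E. F. MISHCHENKO, *The Mathematical Theory of Optimal Processes*, Interscience, New York, 1962.

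[3] H. HALKIN, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control, 12 (1974), pp. 229–236.

[4] P. MICHEL, *Cours de mathématiques pour économistes*, 2nd ed., Economica, Paris, 1989, §24.7.

[5] J. BLOT, *On the multiplier rules*, arXiv:1409.2087, 2014.

[6] A. KORYTOWSKI, *A simple proof of the maximum principle with endpoint constraints*, Control and Cybernetics, 43 (2014), no. 1.

[7] A. V. DMITRUK AND N. P. OSMOLOVSKII, *On the proof of Pontryagin's maximum principle by means of needle variations*, J. Math. Sci., 218 (2016), pp. 581–598.

[8] L. BOURDIN, *Note on Pontryagin maximum principle with running state constraints and smooth dynamics – Proof based on the Ekeland variational principle*, arXiv:1604.04051, 2016.

[9] A. D. IOFFE, *An elementary proof of the Pontryagin maximum principle*, Vietnam J. Math., 48 (2020).

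[10] E. J. MCSHANE, *The Lagrange multiplier rule*, Amer. Math. Monthly, 80 (1973), pp. 922–925.

[11] H. UZAWA, *Walras' existence theorem and Brouwer's fixed-point theorem*, Economic Studies Quarterly, 13 (1962), pp. 59–62.

[12] A. YA. DUBOVITSKII AND A. A. MILYUTIN, *Extremum problems in the presence of restrictions*, USSR Comput. Math. and Math. Phys., 5 (1965), no. 3, pp. 1–80.

[13] A. V. ARUTYUNOV AND S. M. ASEEV, *Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints*, SIAM J. Control Optim., 35 (1997), pp. 930–952.
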